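# Bloat as the price of halting: always-halting learners of all short programs memorize their examples

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study algorithms that halt on every sample and learn programs from at most $2^{n/4}$ uniformly random $n$-bit inputs. Suppose that such an algorithm reaches error $\varepsilon<1/16$ on all total Boolean programs of $s+O(1)$ bits. We prove that, on one fixed computable target, $\Omega(s/\varepsilon)$ training inputs can on average be recovered verbatim from its output, whose expected size is $\Omega(ns/\varepsilon)$. For large $s$, both bounds are optimal up to constant factors. For iterative algorithms and one fixed heavy-tailed distribution, error $O(m^{-\alpha})$ on all computable targets forces, on some target, expected size at least $m^{\alpha-o(1)}$ for infinitely many sample sizes $m$. Under a standard derandomization hypothesis, memorization is also forced on time-bounded learners by short targets that are only polynomially slower than the learner.

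## 1 Introduction

The shortest program that fits a sample is an excellent predictor. If the target has an $s$-bit program, this rule reaches error $\varepsilon$ from $O(s/\varepsilon)$ examples, and its answer has at most $s$ bits [8]. But the rule is not computable. Genetic programming (GP) [18] is a practical substitute, and the programs it produces tend to grow far beyond what the task seems to require. This growth is called bloat [3]. It is usually attributed to the search dynamics and treated with a penalty on size [25].

Teytaud [23] modeled GP by algorithm 1. He proved that a penalty on size and running time yields eventually correct programs of bounded size, provided that the target has finite expected running time. He also proved that, in the worst case, finding a short and fast program costs nearly as much as simulating one. This leaves open how size, convergence rate and simulation cost constrain one another when the algorithm cannot afford to run the target.

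> **Algorithm 1** Iterative learning, after [23].
>
> **for** $m=1,2,\dots$ **do**
> &emsp;Receive a random example $(X_m,f(X_m))$.
> &emsp;Compute for a finite time and output a program $g_m$.
> **end for**

We show that accuracy then forces bloat, whatever the search method, and we identify what the extra bits contain: whole training inputs. These inputs are random strings, independent of the target. Algorithm 2 recovers them. It is effective, though not efficient.

> **Algorithm 2** Extraction from an output $g$ of the learner.
>
> **repeat**
> &emsp;Draw $m$ fresh inputs, label them by the target, and run the learner.
> **until** the learner outputs $g$.
> Return the last $m$ inputs drawn.

Our lower bounds are matched by algorithm 3, which pastes examples into its output and leaves the search to that output. This algorithm combines known ideas: dovetailing with an Occam bound [8, 22], and Harrington's postponement of the search (see [11]). What is new is that its output size is optimal up to a constant factor.

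> **Algorithm 3** Store and search, with parameters $s$ and $k$.
>
> Output the following program, which contains the first $k$ examples:
> &emsp;"On input $x$, dovetail all programs of size at most $s$ until one of them has reproduced the $k$ stored labels. Run that program on $x$."

Memorization is known to be necessary in several learning problems. Feldman [13] proves this for labels under long-tailed distributions. Brown et al. [10] and Feldman, Kornowski and Lyu [14] give lower bounds on the information retained about the inputs. Related results concern thresholds [5] and the tracing of training points in convex optimization [2]. These bounds are statistical, and so they also bind non-computable learners. No such bound can exceed $O(s)$ bits for a class of $2^s$ noiseless targets. Our bound is $\Omega(ns/\varepsilon)$ bits, it comes with exact reconstruction of inputs, and it persists with exponentially many examples.

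On the computability side, Ryabko [21] and Soloveichik [22] show that computable learners can need more examples, and [15, 20] study which classes they can learn. Our subject is what their outputs must contain.

We answer three questions.

- **Can an always-halting learner of all short programs keep its outputs short?** No. Theorem 1 determines, up to constant factors, the output size and the number of memorized examples that are needed.
- **What does a convergence rate cost in algorithm 1?** For one fixed distribution, theorem 2 shows that error $m^{-\alpha}$ on all computable targets costs size $m^{\alpha}$, up to logarithmic factors, on some target and for infinitely many $m$.
- **What is lost by skipping the simulations?** Under a derandomization hypothesis, theorem 3 shows that a polynomial shortage of training time already forces memorization.

The main tool is lemma 1. It bounds the total sensitivity of a learner to the labels by the number of inputs that algorithm 2 recovers.

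## 2 Framework and notations

Logarithms are in base 2. Programs are nonempty binary strings, run on a standard universal Turing machine, and $|g|$ is the length of $g$. We use the following usual property.

**(U)** If a Turing machine computes $F(\theta,x)$, then $x\mapsto F(\theta,x)$ has a program of size $|\theta|+O(1)$, with polynomial overhead in time.

A *target* is a total computable function $f$ from nonempty binary strings to $\{0,1\}$. Its size is the length of its shortest program. The error $\mathrm{err}_n(g,f)$ is the fraction of $x\in\{0,1\}^n$ on which $g$ fails to halt with output $f(x)$.

A *learner* is a probabilistic Turing machine that maps finite labeled samples to programs. It must halt on every sample of every target, for every outcome of its coins. By König's lemma, its output law on a given sample has finite support and can be computed exactly. An iterative algorithm defines a learner through its $m$-th output.

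The halting requirement is essential. A procedure that is promised a bound on the size of the target, and may loop when the promise fails, can do the search of algorithm 3 itself. Every procedure with a computable time budget meets the requirement.

Unless another distribution $\mu$ is specified, the inputs $X_1,\dots,X_m$ are independent and uniform in $\{0,1\}^n$, and $g$ denotes the output of the learner. The learner is *$\varepsilon$-accurate* for $f$ if
$$\Pr\big(\mathrm{err}_n(g,f)\le\varepsilon\big)\ge 2/3 .$$

**Definition 1 (Memorization).** *Let $S$ be the set of training inputs of length $n$. Let $S'$ be the set of inputs of length $n$ returned by algorithm 2 on $g$. We set $\mathrm{mem}_n(f)=\mathbb E\,|S\cap S'|$.*

Algorithm 2 halts almost surely. Given $g$, the sets $S$ and $S'$ are independent and have the same law. Writing $q_x(g)=\Pr(x\in S\mid g)$, we therefore have
$$\mathrm{mem}_n(f)=\mathbb E\sum_{x\in\{0,1\}^n}q_x(g)^2. \tag{1}$$
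In the language of statistical physics, this is the overlap of two replicas [24]. If $g$ is independent of the sample, it is at most $m^22^{-n}$.

Section 3 treats a single run of a learner, section 4 iterative algorithms, and section 5 time bounds.

## 3 Finite-time algorithms

We begin with the upper bound, which is the usual Occam argument [8].

**Proposition 1 (Storing examples suffices).** *Let the target have size at most $s$, and let $k\le m$. Under any input distribution, the output of algorithm 3 has error above $\varepsilon$ with probability at most $2^{s+1}e^{-\varepsilon k}$. Its expected error is at most $(s+2)/k$.*

**Proof:** The search ends because the target is a candidate, and the selected program does not depend on $x$. There are fewer than $2^{s+1}$ candidates. One with error above $\varepsilon$ reproduces $k$ labels with probability at most $e^{-\varepsilon k}$. This gives the first claim. Integrating $\min(1,2^{s+1}e^{-\varepsilon k})$ over $\varepsilon$ gives the second. □

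For uniform $n$-bit inputs and $k=\lceil (s+2)/\varepsilon\rceil$, algorithm 3 is thus $\varepsilon$-accurate. Its output has $O(ns/\varepsilon)$ bits, and it memorizes at most $k+m^22^{-n}$ inputs. The main theorem is the converse.

**Theorem 1 (Storing examples is necessary).** *Let $A$ be a learner, used with a computable sample size $1\le m=m(n)\le 2^{n/4}$. There are a constant $c$ and a target $f^*$ of size at most $c$ with the following property.*

*Let $n\ge40$, $1\le s\le 2^n$ and $0<\varepsilon<1/16$. If $A$ is $\varepsilon$-accurate at length $n$ for every target of size at most $s+c$, then on $f^*$,*
$$\mathrm{mem}_n(f^*)\ \ge\ \frac{s}{2^{11}\varepsilon}\qquad\text{and}\qquad \mathbb E|g|\ \ge\ \frac{ns}{2^{14}\varepsilon}.$$

The target $f^*$ does not depend on $n$, $s$ or $\varepsilon$. Algorithm 2 is therefore one fixed procedure that needs only $g$ and $n$. When $m=O(s/\varepsilon)$, it recovers a constant fraction of the training set on average.

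The proof uses three lemmas, stated in enough generality for the later sections. Fix a learner, integers $n$ and $m$, and a finitely supported input distribution $\mu$. Fix the labels outside $W=\{0,1\}^n$. For a labeling $u\in\{0,1\}^W$, let $P_u$ be the law of the output and $\mathrm{mem}(u)$ the quantity (1). Let $u^B$ be $u$ with its labels flipped on $B\subseteq W$. With $u$ uniform, set
$$\bar k=\mathbb E_u\,\mathrm{mem}(u),\qquad \psi(u)=\big(\sqrt{P_u(g)}\big)_g,\qquad \mathrm{Inf}(B)=\mathbb E_u\|\psi(u)-\psi(u^B)\|_2^2 .$$
The square-root embedding $\psi$ is familiar from communication complexity [4].

**Lemma 1 (Sensitivity requires memorization).** *If $B_0,\dots,B_{R-1}$ are disjoint subsets of $W$, then $\sum_i\mathrm{Inf}(B_i)\le 2\bar k$.*

**Proof:**

1. Fix $u$, $x$ and an output $g$ with $P_u(g)>0$. Let $q=q_x(g)$, computed under $u$. When $x\notin S$, the learner receives the same sample under $u$ and under $u^{\{x\}}$. Hence $P_{u^{\{x\}}}(g)\ge(1-q)P_u(g)$, and
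$$\sqrt{P_u(g)}-\sqrt{P_{u^{\{x\}}}(g)}\ \le\ \sqrt{P_u(g)}\,\big(1-\sqrt{1-q}\big)\ \le\ q\sqrt{P_u(g)} .$$

2. So the positive coordinates of $\psi(u)-\psi(u^{\{x\}})$ contribute at most $\sum_gP_u(g)q_x(g)^2$ to its squared norm. Exchanging $u$ and $u^{\{x\}}$ shows that the negative coordinates have the same average contribution as the positive ones. Summing over $x$ and using (1),
$$\sum_{x\in W}\mathrm{Inf}(\{x\})\le2\bar k .$$

3. Take the Fourier expansion [19] $\psi(u)=\sum_{J\subseteq W}\hat\psi_J\,(-1)^{\sum_{x\in J}u(x)}$. By Parseval's identity,
$$\mathrm{Inf}(B)=4\sum_{J:\,|J\cap B|\text{ odd}}\|\hat\psi_J\|^2\ \le\ 4\sum_{x\in B}\sum_{J\ni x}\|\hat\psi_J\|^2=\sum_{x\in B}\mathrm{Inf}(\{x\}).$$
Sum this over the disjoint sets $B_i$ and apply step 2. □

We next build a small family of labelings that an insensitive learner cannot separate. The method is Assouad's [1], in the form used for PAC lower bounds [12].

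Let $R$ be a power of two with $s\le R\le2^n$. Split $W$ into equal blocks $B_0,\dots,B_{R-1}$ according to the first $\log R$ bits, with indices taken modulo $R$. For a shift $z$ and $\theta\in\{0,1\}^s$, let $u_{z,\theta}$ be $u$ flipped on each block $B_{z+j}$ with $\theta_j=1$. Draw $\theta$ uniformly and $g$ from $P_{u_{z,\theta}}$, and set
$$b_j(g)=\mathbb E\big[(-1)^{\theta_j}\mid g\big],\qquad \beta(u,z)=\frac1s\sum_{j=1}^s\mathbb E\,b_j(g)^2 .$$

**Lemma 2 (A hard family).**

*(a) For uniform $u$ and $z$, $\ \mathbb E\,\beta(u,z)\le2\bar k/R$.*

*(b) For all $u$ and $z$, $\ \mathbb E_{\theta,g}\,\mathrm{err}_n(g,u_{z,\theta})\ge\frac{s}{2R}\big(1-\sqrt{\beta(u,z)}\big)$.*

*(c) If $\beta(u,z)\le1/64$, then for some $\theta$ the learner, run on $u_{z,\theta}$, has $\mathrm{err}_n>s/(8R)$ with probability above $1/3$.*

**Proof:** (a) Fix $j$, and let $p_0,p_1$ be the laws of $g$ given $\theta_j=0$ and $\theta_j=1$. Then
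$$\mathbb E\,b_j(g)^2=\frac12\sum_g\frac{(p_0(g)-p_1(g))^2}{p_0(g)+p_1(g)}\le\sum_g\big(\sqrt{p_0(g)}-\sqrt{p_1(g)}\big)^2 .$$
The function $(a,b)\mapsto(\sqrt a-\sqrt b)^2$ is convex. So the right side is at most $\mathbb E_\theta\|\psi(v)-\psi(v^{B_{z+j}})\|^2$, where $v=u_{z,\theta}$. When $u$ is uniform, so is $v$. Averaging over $u$ and $z$ gives $\frac1R\sum_i\mathrm{Inf}(B_i)$, and lemma 1 applies.

(b) The label of $x\in B_{z+j}$ is $u(x)\oplus\theta_j$. Given $g$, the value $g(x)$ is fixed or undefined, so it is wrong with conditional probability at least $(1-|b_j(g)|)/2$. Let $Y$ be the fraction of $B_{z+1}\cup\dots\cup B_{z+s}$ on which $g$ is wrong. By Cauchy–Schwarz, $\mathbb EY\ge(1-\sqrt\beta)/2$. Finally, $\mathrm{err}_n\ge sY/R$.

(c) In this case $\frac7{16}\le\mathbb EY\le\frac18+\frac78\Pr(Y>\frac18)$. Hence $\Pr(Y>\frac18)\ge\frac5{14}>\frac13$ on average over $\theta$, and so for some $\theta$. □

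**Lemma 3 (Memorization takes space).** *Let $n\ge40$ and $m\le2^{n/4}$. Let $\mu$ be any distribution with $\mu(x)\le2^{-n}$ on $\{0,1\}^n$. If $\mathrm{mem}_n(f)\ge2^{-7}$, then $\mathbb E|g|\ge n\cdot\mathrm{mem}_n(f)/8$.*

**Proof:** Write $I$ for mutual information, $H$ for entropy and $h$ for binary entropy. Let $a_i=\Pr(X_i\in S')$ and $a=\sum_ia_i$, so that $a\ge\mathrm{mem}_n(f)$.

The set $S'$ is generated from $g$. An input independent of $S'$ would lie in it with probability at most $m2^{-n}$. Data processing therefore gives
$$I(X_i;g)\ge a_i\log(2^n/m)-h(a_i).$$
By concavity, $\sum_ih(a_i)\le m\,h(a/m)\le a\log(em/a)$. Since the $X_i$ are independent,
$$H(g)\ \ge\ \sum_iI(X_i;g)\ \ge\ a\log\frac{2^na}{em^2}\ \ge\ a\Big(\frac n2-7-\log e\Big)\ \ge\ \frac{an}4 .$$
The weights $4^{-|g|}$ sum to 1 over nonempty strings, so $H(g)\le2\,\mathbb E|g|$. □

**Proof of theorem 1:**

1. Every labeling of $\{0,1\}^n$ extends to a target, so $A$ halts on all its samples. Hence $\mathrm{mem}(u)$, $\bar k$ and $\beta(u,z)$ are rational numbers that can be computed exactly. Computing them requires running $A$, but never running an output of $A$.

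2. For each $n\ge40$, define $f^*$ on $\{0,1\}^n$ as the first $u$ with $\mathrm{mem}(u)\ge\bar k$. Let $f^*$ be 0 on shorter strings. This is a target.

3. Given $n\ge40$ and $s\le2^n$, let $R$ be the least power of two with $R\ge\max(s,128\bar k)$. As $\bar k\le m\le 2^{n/4}$, we have $R\le2^n$. By lemma 2(a), there is a first pair $(u,z)$ with $\beta(u,z)\le1/64$. For $\theta\in\{0,1\}^s$, define $f_\theta$ on $\{0,1\}^n$ as $u_{z,\theta}$. Let $f_\theta$ be 0 at the lengths where $n<40$ or $2^n<s$.

4. The map $(\theta,x)\mapsto f_\theta(x)$ is total and computable. By (U), each $f_\theta$ is a target of size at most $|\theta|+c$. Enlarge $c$ so that it also bounds the size of $f^*$.

5. Suppose that $A$ is $\varepsilon$-accurate at length $n$ for all $f_\theta$ with $|\theta|=s$. By lemma 2(c),
$$\varepsilon>\frac s{8R}>\frac{s}{16\max(s,128\bar k)} .$$
As $\varepsilon<1/16$, the maximum is $128\bar k$. Thus $\mathrm{mem}_n(f^*)\ge\bar k>s/(2^{11}\varepsilon)>2^{-7}$. Lemma 3 gives the bound on the size. □

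**Corollary 1 (Universal learners).** *In the setting of theorem 1, let $0<\varepsilon_n<1/16$. Suppose that, for every target, $A$ is $\varepsilon_n$-accurate for all large $n$. Then on $f^*$, both $\varepsilon_n\,\mathrm{mem}_n(f^*)$ and $\varepsilon_n\,\mathbb E|g|/n$ tend to infinity.*

**Proof:** For each $s$ there are finitely many targets of size at most $s+c$. So theorem 1 applies with this $s$ for all large $n$. □

On the same target $f^*$, the shortest consistent program never has more than $c$ bits.

A learner is *$(\eta,\delta)$-differentially private* if $\Pr(A(D)\in E)\le e^\eta\Pr(A(D')\in E)+\delta$ for every event $E$ and all samples $D,D'$ that differ in one example. Without computability, and for fixed $\eta>0$, the targets of size at most $s$ can be learned $(\eta,0)$-privately from $O(s/\varepsilon)$ examples [16].

**Corollary 2 (No privacy).** *In the setting of theorem 1, there are two targets with the following property. If $A$ is $(\eta,\delta)$-differentially private at a length $n\ge40$, then for one of them*
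$$\mathbb E\,\mathrm{err}_n\ \ge\ \tfrac12\Big(1-\sqrt{2e^\eta m^22^{-n}+2m\delta}\Big).$$

**Proof:** Fix a labeling. If the $i$-th example is replaced by an independent one, then $S'$ becomes independent of $X_i$. Privacy therefore gives $\Pr(X_i\in S')\le e^\eta m2^{-n}+\delta$, and so $\bar k\le e^\eta m^22^{-n}+m\delta$. Take $s=R=1$. At each length choose the first $u$ with $\beta(u,0)\le2\bar k$, which exists by lemma 2(a). The labelings $u_{0,0}$ and $u_{0,1}$ define two targets, and lemma 2(b) applies. □

For bounded $\eta$ and $\delta=o(1/m)$, this lower bound tends to the error of random guessing.

## 4 Iterative algorithms

We return to algorithm 1, where the distribution is fixed and $m$ grows. Let $\mu$ choose a length $n\ge1$ with probability
$$p_n=\frac4{n(n+1)(n+2)},$$
and then a uniform string of that length. The mean length is 2, and $\mu(|x|\ge N)=2/(N(N+1))$. The error is $\mathrm{Err}(g,f)=\sum_np_n\,\mathrm{err}_n(g,f)$.

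**Theorem 2 (Rate versus size).** *Let $\alpha\in(0,1)$ be rational, and let the inputs be independent with law $\mu$.*

*(a) Suppose that an iterative algorithm has $\mathbb E\,\mathrm{Err}(g_m,f)=O(m^{-\alpha})$ for every target $f$, with a constant that may depend on $f$. Then for some target $f$, and infinitely many $n$ with $m=2^{n/4}$,*
$$\mathrm{mem}_n(f)=\Omega\big(m^\alpha/\log^4m\big)\qquad\text{and}\qquad\mathbb E|g_m|=\Omega\big(m^\alpha/\log^3m\big).$$

*(b) Some iterative algorithm has this error rate, and $\mathbb E|g_m|=O(m^\alpha\log m)$, for every target.*

The family of theorem 1 cannot be reused here, because a few short examples could reveal $\theta$. We use instead a finite-extension argument, in the tradition of locking sequences [7].

**Proof:** For (b), use algorithm 3 with $s=\lfloor\log m\rfloor$ and $k=\min(m,\lceil m^\alpha\log m\rceil)$. Proposition 1 gives the rate as soon as $s$ reaches the size of the target. Each stored example takes $O(1)$ bits on average.

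We now prove (a).

1. *Scales.* Let $K(n)=\lfloor2^{\alpha n/4}/n^4\rfloor$. Fix a multiple $n_0\ge40$ of 4 such that $K(n)\ge2$ for all $n\ge n_0$. Put
$$n_{j+1}=2^{n_j},\qquad m_j=2^{n_j/4},\qquad K_j=K(n_j).$$
Let $\mu_j$ be $\mu$ conditioned on $|x|<n_{j+1}$. Samples of size $m_j$ from $\mu$ and from $\mu_j$ are within total variation distance $2m_j^{-7}$.

2. *A tree.* A node of depth $j$ is a labeling of the strings shorter than $n_j$. The root is identically 0. A child of a node $\sigma$ of depth $j$ extends $\sigma$ by an arbitrary labeling $u$ of $\{0,1\}^{n_j}$, and by 0 at the lengths strictly between $n_j$ and $n_{j+1}$. Each computable infinite path defines a target. We count a node among its own descendants.

3. *Rich nodes and hard nodes.* At a node $\sigma$ of depth $j$, apply the setting of lemmas 1 and 2 with $n_j$, $m_j$ and $\mu_j$. Call $\sigma$ *rich* if $\bar k\ge K_j$. This is decidable. Call a child of $\sigma$ *hard* if, in this setting, the expected value of $\mathrm{err}_{n_j}$ for that child is at least $\delta_j=1/(1024K_j)$. Not being hard is semidecidable: run the finitely many possible outputs on $\{0,1\}^{n_j}$ until enough correct answers have appeared.

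4. *Two special children.* Suppose that $\sigma$ is not rich. Take $s=1$, and let $R$ be the least power of two with $R\ge128K_j$. By lemma 2(a), we can compute $(u,z)$ with $\beta(u,z)\le1/64$. Let $\sigma^0$ and $\sigma^1$ be the children given by $u_{z,0}$ and $u_{z,1}$. By lemma 2(b), their average expected error is at least $7/(16R)\ge\delta_j$. So at least one of them is hard.

5. *No computable path contains infinitely many hard nodes.* If $f$ extends a hard child of a node of depth $j$, then by step 1,
$$\mathbb E\,\mathrm{Err}(g_{m_j},f)\ \ge\ p_{n_j}\big(\delta_j-2m_j^{-7}\big)=\Omega\big(m_j^{-\alpha}\log m_j\big).$$
For a target $f$, the assumed rate allows this for only finitely many $j$.

6. *Every node has a rich descendant.* Suppose that $\tau$ has none. Call a descendant $\sigma$ of $\tau$ *cleared* if $\sigma^0$ is not hard. There are two cases.
   - Every descendant of $\tau$ has a cleared descendant. Starting from $\tau$, dovetail to find a cleared descendant $\sigma$, move to $\sigma^1$, and repeat. Each such $\sigma^1$ is hard by step 4.
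   - Some descendant of $\tau$ has no cleared descendant. Starting there, always move from $\sigma$ to $\sigma^0$. Each such $\sigma^0$ is hard.

   In both cases we obtain a computable path that contradicts step 5.

7. *The target.* Starting from the root, search for a rich descendant, of depth $j$ say. Move to its first child with $\mathrm{mem}(u)\ge K_j$, and repeat. This defines a target $f$. For infinitely many $j$, its memorization at length $n_j$, from $m_j$ examples drawn from $\mu_j$, is at least $K_j$.

8. *Return to $\mu$.* For any numbers $r_x(g)$, the inequality $q_x^2\ge2q_xr_x-r_x^2$ and (1) give
$$\mathrm{mem}_n(f)\ \ge\ \mathbb E\Big[2\sum_{x\in S}r_x(g)-\sum_xr_x(g)^2\Big],$$
with equality when $r=q$. Choose for $r$ the posterior probabilities under $\mu_j$, with $r=0$ on outputs that have probability zero there. The bracket lies in $[-m_j,2m_j]$. By step 1, replacing $\mu_j$ by $\mu$ changes its expectation by at most $6m_j^{-6}<1$. So under $\mu$, $\mathrm{mem}_{n_j}(f)\ge K_j-1$ for infinitely many $j$. Lemma 3 gives the bound on the size. □

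## 5 Complexity

The targets of theorem 1 may be very slow. We now show that a polynomial gap between the learner and the targets is enough, under the following hypothesis.

**(H)** Some language decidable in time $2^{O(\ell)}$ requires circuits with SAT gates of size $2^{\Omega(\ell)}$, at all large input lengths $\ell$.

We use three published results.

- **Uniform generation** [6]. A probabilistic algorithm with an NP oracle can sample a uniform witness of a polynomial-time relation, within statistical distance $\eta$, in time polynomial in the instance length and $\log(1/\eta)$. The algorithm relativizes.
- **Bounded independence** [9]. For each depth $d$ there is $C_d$ such that every $t$-wise independent distribution of unbiased bits with $t\ge(\log(M/\eta))^{C_d}$ fools, within $\eta$, all unbounded fan-in circuits of depth $d$ and size $M$.
- **Hardness gives pseudorandomness** [17]. Under (H), for all large $L$ there is a generator with $O(\log L)$ seed bits and $L$ output bits that fools circuits with SAT gates of size $L$ within $1/L$. It is uniformly computable in time $L^{O(1)}$.

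Let $\mathcal F_n(s,t)$ be the class of targets having a program of size at most $s$ that runs in at most $t$ steps on $\{0,1\}^n$.

**Theorem 3 (Fast learners memorize).** *Assume (H). There is a constant $c$ such that the following holds whenever $n\ge40$, $4\le s\le m\le2^{n/4}$, $T\ge nm$ and $0<\varepsilon<1/16$.*

*Let $A$ be a learner with a description of at most $T$ bits, which runs in at most $T$ steps on all samples of $m$ inputs of length $n$. If $A$ is $\varepsilon$-accurate for every target in $\mathcal F_n(s+c\log T,\,T^c)$, then for some $f\in\mathcal F_n(c\log T,\,T^c)$,*
$$\mathrm{mem}_n(f)\ \ge\ \frac s{2^{13}\varepsilon}\qquad\text{and}\qquad\mathbb E|g|\ \ge\ \frac{ns}{2^{16}\varepsilon}.$$

The idea is that $\mathrm{mem}(u)$ and $\beta(u,z)$ can both be estimated with an NP oracle. A pseudorandom labeling can therefore replace the uniform one.

**Proof:** Let $R$ be the least power of two with $R\ge\max(s,256\bar k)$. Then $R\le512m\le2^n$. By lemma 2(a), we can fix $z$ with $\mathbb E_u\beta(u,z)\le1/128$. Put $\eta=1/(2^{12}T)$.

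*Step 1: two tests.* Both tests have oracle access to $u$.

- The first draws the $m$ inputs and $T$ coins for $A$, and computes $g$. It then draws a second tuple of inputs and coins, uniformly among those producing $g$. It accepts with probability $|S\cap S'|/m$. Its acceptance probability is $\mathrm{mem}(u)/m$.
- The second also draws $\theta$, and labels the inputs by $u_{z,\theta}$. It then draws a second tuple, including some $\theta'$, uniformly among those producing $g$. It accepts if $\theta_j=\theta'_j$ for a uniform $j$. Since $\mathbb E[(-1)^{\theta_j+\theta'_j}\mid g]=b_j(g)^2$, its acceptance probability is $(1+\beta(u,z))/2$.

By uniform generation, each test can be implemented within error $\eta$, for every $u$, in probabilistic time $T^{O(1)}$ with an $\mathrm{NP}^u$ oracle.

*Step 2: a key of polynomial length.* Fix the coins of an implemented test. Each possible $\mathrm{NP}^u$ query is a DNF of size $2^{T^{O(1)}}$ in the bits of $u$. The test accepts if and only if, for some accepting sequence of answers, every query has the prescribed answer. So it is a circuit of depth at most 4 and size $2^{T^{O(1)}}$.

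By bounded independence, a $t$-wise independent $u$ fools the test within $\eta$, for some $t=T^{O(1)}$. Let $u_w(x)$ be the first bit of $w(x)$, where $w$ is a polynomial of degree less than $t$ over $GF(2^n)$. For uniform $w$, these bits are $t$-wise independent. The key $w$ has $T^{O(1)}$ bits, and $u_w(x)$ is computable in time $T^{O(1)}$.

*Step 3: a key of logarithmic length.* When $u=u_w$, every $\mathrm{NP}^u$ query reduces to a SAT query computed from $w$. With its coins fixed, each test is then a circuit with SAT gates, of size $T^{O(1)}$, whose input is $w$. By (H), we can generate $w$ from a seed $y$ of $O(\log T)$ bits, at a further cost of $\eta$. Call the resulting labeling $v_y$.

Count the implementation error twice and each of the two replacements once. The acceptance probability of each exact test then changes by at most $4\eta$ when a uniform $u$ is replaced by $v_y$ with $y$ uniform. Hence
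$$\mathbb E_y\,\mathrm{mem}(v_y)\ge\bar k-4\eta m\ge\bar k-2^{-10},\qquad \mathbb E_y\,\beta(v_y,z)\le\tfrac1{128}+8\eta\le\tfrac1{64}. \tag{2}$$

*Step 4: the targets.* The labeling $(v_y)_{z,\theta}$ is specified by $\theta$ and by the $O(\log T)$ bits of $n,T,R,z,y$. Extend it by 0 to the other lengths. By (U), it lies in $\mathcal F_n(s+c\log T,T^c)$ for a suitable constant $c$. Likewise $v_y\in\mathcal F_n(c\log T,T^c)$. None of the polynomial bounds above depends on $A$, so neither does $c$.

*Step 5: conclusion.* By (2), some seed has $\beta(v_y,z)\le1/64$. Accuracy and lemma 2(c) give
$$\varepsilon>\frac s{8R}>\frac s{16\max(s,256\bar k)} .$$
As $\varepsilon<1/16$, it follows that $\bar k>s/(2^{12}\varepsilon)>2^{-6}$. By (2) again, some seed $y'$ has $\mathrm{mem}(v_{y'})\ge\bar k/2>2^{-7}$. Take $f=v_{y'}$ and apply lemma 3. □

**Remark 1 (A polynomial trade-off).** Take $s=\Theta(\log T)$, and $m$ at least a large enough multiple of $s/\varepsilon$. The class in theorem 3 then has $T^{O(1)}$ members. A learner with time $T^{O(1)}$ can simulate all the candidate programs and output $O(\log T)$ bits. Algorithm 3, with its candidates clocked at $T^c$ steps, is also accurate. It does no simulation during training, and its output runs in time $T^{O(1)}$. It stores $O(\varepsilon^{-1}\log T)$ examples. Under (H), every accurate learner limited to time $T$ memorizes that many on some target, up to a constant factor.

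**Remark 2 (Other representations).** The proofs of theorems 1 and 3 never run an output. They use only that it is a binary string which determines the predictions. Both theorems therefore hold for any representation of the outputs, such as syntax trees or finite-precision network weights.

## 6 Conclusion

For always-halting algorithms that must learn all short programs, output size, accuracy and training time are tied together.

- By theorem 1 and proposition 1, error $\varepsilon$ on all $s$-bit targets costs $\Theta(s/\varepsilon)$ memorized examples and $\Theta(ns/\varepsilon)$ output bits in the worst case. This holds for uniform $n$-bit inputs, small $\varepsilon$, large $s$ and at most $2^{n/4}$ examples.
- By theorem 2, the bounded sizes obtained in [23] under finite expected running time cannot be extended to all computable targets together with a polynomial convergence rate.
- By theorem 3, under (H), the same memorization occurs when the learner is only polynomially too fast to simulate its targets.

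These are worst-case statements about expectations. They do not say that the bloat seen in a given GP run has this cause. They do show that no choice of operators or parsimony pressure removes bloat on all targets while keeping this accuracy. It remains open when the memorized inputs can be extracted efficiently.
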